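# Hierarchical clustering with dot products can attain the minimax rate under finite moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gray, Modell, Rubin-Delanchy and Whiteley proved that average linkage on dot products estimates a latent dendrogram from $n$ points in $\mathbb R^p$ with merge distortion $O_{\mathbb P}(n^{2/q}/\sqrt p)$, provided the data have $2q\ge4$ moments. We show that the minimax rate in their model, with cluster probabilities bounded below, is
$$\frac1{\sqrt p}+\min\Big\{1,\frac{n^{1/(2q-1)}}{p}\Big\}.$$
It is attained in polynomial time, with no condition on branch lengths, by their clustering algorithm with a new input. We also improve the rates for both of their original inputs, answering their question about principal component scores. With four moments, raw dot products are consistent precisely when $n\ll p^{3/2}$. With isotropic noise, principal component scores remain consistent for $1\ll n\ll p^3$. The previous ranges were $n\ll p^{1/2}$ and $1\ll n\ll p$.

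## 1 Introduction

Gray et al. [1] gave agglomerative clustering a statistical interpretation. In their model, cluster centres evolve as a martingale along a hidden tree, and the expected dot product of two centres is the height at which their branches meet. Estimating the dendrogram then reduces to estimating these *affinities* uniformly over all pairs of observations. Their consistency theorem [1, Theorem 2] gives the rates
$$\frac{n^{2/q}}{\sqrt p}\quad\text{for raw dot products},\qquad \sqrt{\frac{nr}p}+\sqrt{\frac rn}\quad\text{after PCA to dimension }r. \tag{1}$$
The second requires independent coordinates and isotropic noise. They ask whether it can be made to improve with $q$, and they give no lower bound.

We determine the optimal rate. Our estimator forms a few nearly pure groups of observations, assigns each observation to a group by votes over blocks of coordinates, and averages dot products between groups (section 2.2). Its error is $O_{\mathbb P}(p^{-1/2})$ for all $n\le p^{q-1/2}$, and of order $n^{1/(2q-1)}/p$ from there up to $n=p^{2q-1}$. A matching lower bound shows that no method does better (section 3.2). We then improve both rates in (1) for the original estimators, and remove independence and isotropy from the second (section 3.3).

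**Related work.** The PCA rate in (1) rests on [2]. The closest later result is that of Sansford et al. [3], who obtain the rate $\sqrt{\log n/p}$ for raw dot products under sub-Gaussian assumptions, when the effective dimension is of order $p$. They allow general latent spaces. For finite trees and sub-Gaussian noise, our estimator has the smaller error $p^{-1/2}+\log n/p$.

Exact label recovery in separated Gaussian mixtures is well understood [4, 5, 6], and we follow [4, 5] in discarding the diagonal of the Gram matrix. Work on heavy-tailed mixtures treats, for example, product distributions [7] or components of bounded covariance [8], and labels most points correctly. Merge distortion depends on the worst point, and here the noise passes through unknown matrices.

Uniform bounds for PCA under moment conditions appear in the factor model literature [9, 10]. Our PCA proof starts from the eigenvector equation, as in [11]. The obstruction for raw dot products, two large entries in one coordinate, is familiar from the study of sample correlations [12].

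Our assignment rule is Birgé's selection by pairwise tests [13], with majority votes in the spirit of median-of-means tournaments [14]. In our setting the noise in different blocks can be strongly dependent. The votes work because, conditionally on the noise, the *signal* in different blocks is nearly independent.

## 2 Model and algorithm

### 2.1 Statistical model, tree and dendrogram

We use the model of [1]. Let $\mathcal T$ be a finite rooted tree and $\mathcal Z$ a set of its vertices. The observations are
$$\mathbf Y_i=\mathbf X(Z_i)+\mathbf S(Z_i)\mathbf E_i\in\mathbb R^p,\qquad i\in[n].$$
The labels $Z_i$ are i.i.d. with support $\mathcal Z$. Each vertex $v$ carries a random vector $\mathbf X(v)=(X_k(v))_{k\le p}$. The entries $E_{ik}$ of the vectors $\mathbf E_i$ are i.i.d. with mean zero and variance one. These three families are independent, and the $p\times p$ matrices $\mathbf S(v)$ are deterministic.

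**A1.** For each $k$, the law of $(X_k(v))_v$ factorises over $\mathcal T$ into the conditional laws of each vertex given its parent $\mathrm{Pa}_v$.

**A2.** $\mathbb E[X_k(v)\mid X_k(\mathrm{Pa}_v)]=X_k(\mathrm{Pa}_v)$ for every $k$ and every non-root $v$.

Define
$$\alpha(u,v)=p^{-1}\mathbb E\langle\mathbf X(u),\mathbf X(v)\rangle,\qquad d(u,v)=p^{-1}\mathbb E\|\mathbf X(u)-\mathbf X(v)\|^2 .$$
The dendrogram places $v$ at height $\alpha(v,v)$, and heights increase away from the root. The merge height $m(u,v)$ is the height of the most recent common ancestor of $u$ and $v$. By [1, Lemma 1], $m=\alpha$ and $d$ is path length in the dendrogram. Hence $d$ satisfies the triangle inequality, and
$$\alpha(u,w)\ge\min\{\alpha(u,v),\alpha(v,w)\},\qquad |\alpha(u,w)-\alpha(v,w)|\le d(u,v). \tag{2}$$

### 2.2 Algorithm

The clustering algorithm of [1] is *average linkage*. Given symmetric affinities $\hat\alpha(i,j)$, it starts from singletons and repeatedly joins the two clusters with the largest mean cross affinity. That mean is the height of the merge. We write $\hat m(i,j)$ for the height at which $i$ and $j$ are joined. The inputs studied in [1] are
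$$\hat\alpha_{\rm data}(i,j)=p^{-1}\langle\mathbf Y_i,\mathbf Y_j\rangle,\qquad \hat\alpha_{\rm pca}(i,j)=p^{-1}\langle\mathbf V^\top\mathbf Y_i,\mathbf V^\top\mathbf Y_j\rangle,$$
where the columns of $\mathbf V$ are $r$ leading orthonormal eigenvectors of $\sum_i\mathbf Y_i\mathbf Y_i^\top$.

Algorithm 1 defines a third input. It uses $q$ and a lower bound $\pi$ on the label probabilities. Put
$$K=\lfloor1/\pi\rfloor,\qquad \kappa=\lceil2q\rceil,\qquad L=16K\kappa+1,\qquad g=\lfloor \pi n/(16K)\rfloor,$$
and suppose $n$ is large enough that $g\ge2$. Ties are broken by a fixed rule. A subscript $I$ on a norm or dot product restricts it to the coordinates in $I$.

**Algorithm 1 (affinities by voting).** Split $[n]$ into three fixed folds whose sizes differ by at most one. Perform steps 1–4 for each of the three cyclic ways of naming the folds $(R,H,J)$.

1. *Form groups.* For $i,l\in H$ let $D(i,l)=|R|^{-1}\sum_{j\in R}|\langle\mathbf Y_i-\mathbf Y_l,\mathbf Y_j\rangle|$. Start with $U=H$. While $|U|\ge\pi|H|/4$, choose $l\in U$ and $G\subseteq U$ of size $g$ minimising $\sum_{i\in G}D(i,l)$, record $G$ as a group, and remove it from $U$.

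2. *Summarise them.* Let $\mathbf c_G$ be the mean of $\mathbf Y_i$ over $G$. Let $\hat A(G,G')$ be the mean of $\langle\mathbf Y_i,\mathbf Y_l\rangle$ over $i\in G$, $l\in G'$, $i\ne l$. Put $\hat s(G,G')=\hat A(G,G)+\hat A(G',G')-2\hat A(G,G')$.

3. *Compare.* For each $i\in J$ and each pair of distinct groups $G,G'$, declare a winner.
   - If $n\le p$, the winner has the larger score $2\langle\mathbf Y_i,\mathbf c_G\rangle-\hat A(G,G)$.
   - If $n>p$, let $\hat F(k)=\|\mathbf c_G-\mathbf c_{G'}\|^2_{[1,k]}$. Set $\tau_0=0$, $\tau_L=p$, and $\tau_\ell=\min\{k:\hat F(k)\ge\ell\hat F(p)/L\}$ for $0<\ell<L$. Each block $I_\ell=(\tau_{\ell-1},\tau_\ell]$ votes for the group whose mean is nearer to $\mathbf Y_i$ in $\|\cdot\|_{I_\ell}$. The majority wins.

4. *Assign.* For $i\in J$, the *radius* of $G$ is the largest $\hat s(G,G')$ among groups $G'$ that beat $G$, or zero if there are none. Let $G(i)$ be a group of least radius.

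**Output:** $\hat\alpha_{\rm vote}(i,j)=\hat A(G(i),G(j))/p$, with $\hat A$ defined in the same way for groups from different folds.

For fixed $\pi$ and $q$, this takes $O(n^2p+n^3)$ operations.

## 3 Performance Analysis

### 3.1 Merge distortion is controlled without a minimum branch length

The affinity error and the merge distortion are
$$\operatorname{err}(\hat\alpha)=\max_{i\ne j}|\hat\alpha(i,j)-\alpha(Z_i,Z_j)|,\qquad \operatorname{dist}(\hat\alpha)=\max_{i\ne j}|\hat m(i,j)-m(Z_i,Z_j)|.$$
Theorem 1 of [1] gives $\operatorname{dist}\le\operatorname{err}$ when every branch is longer than $2\operatorname{err}$. A small change to its proof removes that condition at the cost of a constant. See [15, 16] for related stability results.

**Lemma 1.** *For every symmetric $\hat\alpha$, $\operatorname{dist}(\hat\alpha)\le(2|\mathcal Z|-1)\operatorname{err}(\hat\alpha)$.*

The proof is in appendix A.1.

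### 3.2 Voting attains the minimax rate

The following are assumptions A3–A5 of [1], with the constants named.

**A3 (Mixing).** For $u,v\in\mathcal Z$, the sequence $(X_k(u),X_k(v))_k$ is $\varphi$-mixing, where $\varphi$ is non-increasing and $\sum_k\varphi(k)^{1/2}<\infty$. That is, $|\mathbb P(\mathcal B\mid\mathcal A)-\mathbb P(\mathcal B)|\le\varphi(k)$ whenever $\mathcal A$ depends on indices up to $j$, $\mathbb P(\mathcal A)>0$, and $\mathcal B$ depends on indices from $j+k$ onwards.

**A4 (Moments).** For some $q\ge2$, $\mathbb E|E_{11}|^{2q}\le B^{2q}$ and $\mathbb E|X_k(v)|^{2q}\le B^{2q}$ for all $k$ and $v\in\mathcal Z$.

**A5 (Noise size).** $\|\mathbf S(v)\|_{\rm op}\le B$ for $v\in\mathcal Z$.

Let $\mathcal M=\mathcal M(q,B,\varphi,\pi)$ be the class of models satisfying A1–A5 with $\mathbb P(Z_1=v)\ge\pi$ for all $v\in\mathcal Z$. Every model covered by [1, Theorem 2], with its tree and label law held fixed, lies in such a class.

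Our $O_{\mathbb P}$ bounds are uniform. The statement $W\in O_{\mathbb P}(a_{n,p})$ means that for each $\epsilon>0$ there are $C,n_0$ such that $\mathbb P(|W|>Ca_{n,p})\le\epsilon$ for all $n\ge n_0$, all $p$ and all models in $\mathcal M$. Define
$$\psi_{n,p}=\frac1{\sqrt p}+\min\Big\{1,\frac{n^{1/(2q-1)}}p\Big\}.$$

**Theorem 1.** *Over $\mathcal M$, both $\operatorname{err}(\hat\alpha_{\rm vote})$ and $\operatorname{dist}(\hat\alpha_{\rm vote})$ are in $O_{\mathbb P}(\psi_{n,p})$. If also $\mathbb E\exp(E_{11}^2/B^2)\le2$, then $n^{1/(2q-1)}$ may be replaced by $\log n$.*

**Theorem 2.** *Let $\pi\le1/2$ and let $B$ exceed a constant depending only on $q$. For all $n\ge2$, $p\ge1$ and every estimator $\tilde\alpha$,*
$$\sup_{\mathcal M}\ \mathbb P\big(\operatorname{err}(\tilde\alpha)\ge\psi_{n,p}/8\big)\ge1/20 .$$

The proofs are in appendices A.2 and A.3. Since $m=\alpha$, theorem 2 applies to the merge heights of any estimated dendrogram. Thus $\psi_{n,p}$ is the minimax rate for both losses.

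### 3.3 PCA tolerates far larger samples than raw dot products

For the original estimators we consider two further conditions.

**A6 (PCA rank).** The matrix $(\alpha(u,v))_{u,v\in\mathcal Z}$ has rank $r\ge1$, and its nonzero eigenvalues are at least a constant $\lambda>0$.

**A7.** Either every $\mathbf S(v)$ is diagonal, or every $\mathbf X(v)$ has mean zero.

The PCA rate in (1) also depends on the smallest nonzero eigenvalue, through the constants in [2, Theorem 1]. It assumes $\mathbf S(v)=\sigma\mathbf I$, which implies A7.

**Theorem 3.** *Put $\beta=n^{1/(2q)}/\sqrt p$. Over $\mathcal M$,*
$$\operatorname{err}(\hat\alpha_{\rm data})\in O_{\mathbb P}\Big(\beta+\frac{(n^2p)^{1/(2q)}}p\Big). \tag{3}$$
*Under A6, as $n,p\to\infty$ with $\beta\le1$,*
$$\operatorname{err}(\hat\alpha_{\rm pca})\in O_{\mathbb P}\Big(\beta+\frac1n\Big). \tag{4}$$
*Under A7, both statements hold with*
$$\beta=\sqrt{\frac{\log n}p}+\frac{(np)^{1/(2q)}}p.$$
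*The same bounds hold for merge distortion.*

The bound (4) improves with $q$, which answers the question in [1, section 3.2]. The last term of (3) cannot be reduced.

**Proposition 1.** *Let $B\ge2$, $n\ge2$ and $p\ge1$. There is a model in $\mathcal M$ with $\mathbf S=\mathbf I$ and $r=\lambda=1$ in which, with probability at least $1/100$, both $\operatorname{err}(\hat\alpha_{\rm data})$ and $\operatorname{dist}(\hat\alpha_{\rm data})$ are at least $(n^2p)^{1/(2q)}/(2p)$.*

The proofs are in appendices A.4 and A.5.

### 3.4 Interpretation

As $n,p\to\infty$, merge distortion vanishes in the following ranges.

| Input | Gray et al. [1] | This paper | Range is sharp by |
|---|---|---|---|
| $\hat\alpha_{\rm data}$ | $n\ll p^{q/4}$ | $n\ll p^{q-1/2}$ | proposition 1 |
| $\hat\alpha_{\rm pca}$ (A6, A7) | $n\ll p$ | $n\ll p^{2q-1}$ | theorem 2 |
| $\hat\alpha_{\rm vote}$ | – | $n\ll p^{2q-1}$ | theorem 2 |

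At $n\asymp p^{q-1/2}$, raw dot products can have error of order one, while voting still has error $p^{-1/2}$. For $n\ge p^{2q-1}$, the hard models in theorem 2 are centred, satisfy A6, and have two branches of unit length. So the final threshold is not caused by short branches.

The exponent $2q-1$ has a simple source. Suppose two centres differ by order one in $p_0$ coordinates. The largest of the $np_0$ relevant noise variables can have size $(np_0)^{1/(2q)}$. After an unknown rotation, it hides a label once this size reaches $p_0$. That happens for $p_0\le n^{1/(2q-1)}$, and the resulting error is of order $p_0/p$.

## 4 Limitations and opportunities

Our constants depend on $\pi$, and hence on the number of clusters, whereas the first bound in (1) does not. The optimal rate with very rare clusters remains open. Theorem 2 is a worst-case statement: its noise law depends on $(n,p)$ and its matrices $\mathbf S(v)$ are not diagonal, so smaller classes may admit faster rates. We have shown that the consistency range of PCA is sharp under A7, but not that every term in (4) is. The constants in algorithm 1 were chosen for the proof, and we have not studied its numerical performance.

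# Appendices

## A Proofs and supporting theoretical results

Write $\mathbf N_i=\mathbf S(Z_i)\mathbf E_i$, and let $\mathbf N$ be the matrix with these rows. Put $A=p\alpha$ and $s(u,v)=p\,d(u,v)$. Constants $c,C$ may change from line to line. They depend only on the class parameters and on the failure probability $\epsilon$.

We use four known inequalities, in which $a\ge2$.

**(I1)** [17] For independent centred Euclidean vectors $\xi_k$, with $C_a$ independent of the dimension,
$$\mathbb E\Big\|\sum_k\xi_k\Big\|^a\le C_a\Big\{\sum_k\mathbb E\|\xi_k\|^a+\Big(\sum_k\mathbb E\|\xi_k\|^2\Big)^{a/2}\Big\}.$$

**(I2)** [18, Lemma 1.7] For a centred real $\varphi$-mixing sequence with $\sum_k\varphi(k)^{1/2}<\infty$, the same right side bounds $\mathbb E\max_j|\sum_{k\le j}\xi_k|^a$, with a constant depending on $a$ and $\varphi$.

**(I3)** (Fuk–Nagaev [19]) For independent centred real $\xi_k$ and $x>0$,
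$$\mathbb P\Big(\Big|\sum_k\xi_k\Big|>x\Big)\le C_ax^{-a}\sum_k\mathbb E|\xi_k|^a+2\exp\Big(-\frac{c_ax^2}{\sum_k\mathbb E\xi_k^2}\Big).$$

**(I4)** [20] An $n\times p$ matrix with i.i.d. centred entries of fourth moment at most $B^4$ has expected operator norm at most $CB(\sqrt n+\sqrt p)$.

Apply (I1), and apply (I4) to the rows with each label separately. Conditionally on the labels, for every fixed vector $\mathbf x$, this gives
$$\mathbb E|\langle\mathbf x,\mathbf N_i\rangle|^{2q}\le C\|\mathbf x\|^{2q},\qquad \mathbb E\|\mathbf N\|_{\rm op}\le C(\sqrt n+\sqrt p). \tag{5}$$
By (I2) with $a=2$,
$$\mathbb E\big(\langle\mathbf X(u),\mathbf X(v)\rangle-A(u,v)\big)^2\le Cp,\qquad u,v\in\mathcal Z. \tag{6}$$

We also need a truncated form of (I1).

**Lemma 2.** *For independent centred Euclidean vectors $\xi_k$ and $a\ge b\ge2$,*
$$\mathbb E\min\Big\{1,\Big\|\sum_k\xi_k\Big\|\Big\}^a\le C_a\Big\{\sum_k\mathbb E\|\xi_k\|^b+\Big(\sum_k\mathbb E\|\xi_k\|^2\Big)^{a/2}\Big\}.$$

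*Proof.* We may assume $\eta:=\sum_k\mathbb E\|\xi_k\|^b\le1$. Let $\xi_k'=\xi_k\mathbf 1\{\|\xi_k\|\le1\}$. The probability that some $\xi'_k$ differs from $\xi_k$ is at most $\eta$. Also $\|\sum_k\mathbb E\xi_k'\|\le\eta$ and $\sum_k\mathbb E\|\xi_k'\|^a\le\eta$. Now apply (I1) to $\xi_k'-\mathbb E\xi_k'$. ∎

### A.1 Proof of Lemma 1

Let $M=\operatorname{err}(\hat\alpha)$ and fix $i\ne j$. The heights of successive merges are non-increasing [1, proof of Proposition 1]. So each merge up to the one joining $i$ and $j$ has a cross pair with affinity at least $\hat m(i,j)$. Hence $i$ and $j$ are linked by a chain of such pairs, and (2) gives $\alpha(Z_i,Z_j)\ge\hat m(i,j)-M$.

For the other direction, consider the values $\alpha(Z_i,w)$, $w\in\mathcal Z$. Start at $a=\alpha(Z_i,Z_j)$. While one of these values lies in $[a-2M,a)$, move $a$ to it. This ends with $a\ge\alpha(Z_i,Z_j)-2(|\mathcal Z|-1)M$.

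The set $U=\{l:\alpha(Z_i,Z_l)\ge a\}$ contains $i$ and $j$. By (2), true affinities are at least $a$ within $U$, and less than $a-2M$ between $U$ and its complement. Estimated affinities are therefore at least $a-M$ within $U$, and less than $a-M$ across. No merge crosses the boundary of $U$ until $U$ is a single cluster, so $\hat m(i,j)\ge a-M$. ∎

### A.2 Supporting material and proof for Theorem 1

Fix $\epsilon>0$ and one naming $(R,H,J)$ of the folds. For $i\ne j$ and $v\in\mathcal Z$, put
$$\Delta_{ij}=\langle\mathbf Y_i,\mathbf Y_j\rangle-A(Z_i,Z_j),\qquad \Delta'_{vj}=\langle\mathbf X(v),\mathbf Y_j\rangle-A(v,Z_j).$$
Both have second moment at most $Cp$, by (5), (6) and independence. Let $\Omega$ be the event that the following hold.

- (a) Each label has frequency at least $\pi/2$ in $R$ and in $H$.
- (b) $\sum_{i\ne j\in H\cup R}|\Delta_{ij}|\le Cn^2\sqrt p$, and $\sum_{j\in H}|\Delta'_{vj}|\le Cn\sqrt p$ for each $v$.
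- (c) For all $u,v\in\mathcal Z$ and $k\le p$, the quantity $\|\mathbf X(u)-\mathbf X(v)\|^2_{[1,k]}$ is within $C\sqrt p$ of its mean.
- (d) The rows of $\mathbf N$ indexed by $H$ form a matrix of operator norm at most $C(\sqrt n+\sqrt p)$.

For large $C$ and $n$, we have $\mathbb P(\Omega)\ge1-\epsilon/6$. This follows from Chebyshev's inequality for (a), Markov's inequality for (b), (I2) for (c), and (5) for (d). The event $\Omega$ does not involve $\mathbf E_i$ for $i\in J$.

For a group $G$, let $f_G(w)$ be the fraction of its members with label $w$, and let $v_G$ be its most frequent label. Let $\boldsymbol\delta_G$ be the mean of $\mathbf N_i$ over $G$. Then
$$\mathbf c_G=\mathbf X(v_G)+\sum_wf_G(w)\big(\mathbf X(w)-\mathbf X(v_G)\big)+\boldsymbol\delta_G. \tag{7}$$
There are at most $n/g\le C$ groups. The next lemma shows that they are nearly pure and represent every label.

**Lemma 3.** *There is a constant $C_1$ such that, on $\Omega$:*

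1. *$\sum_wf_G(w)s(w,v_G)\le C_1\sqrt p$ for every group $G$;*
2. *for each $z\in\mathcal Z$, some group has $s(z,v_G)\le C_1\sqrt p$;*
3. *$|\hat A(G,G')-A(v_G,v_{G'})|$ and $|\hat s(G,G')-s(v_G,v_{G'})|$ are at most $C_1\sqrt p$;*
4. *the sum in (7) has squared norm at most $C_1\sqrt p$, and $\|\boldsymbol\delta_G\|^2\le C_1(1+p/n)$.*

*Proof.* Let $e_i=|R|^{-1}\sum_{j\in R}|\Delta_{ij}|$. Since $g\ge cn$, (b) shows that the mean of $e_i$ over any $g$ elements of $H$ is at most $C\sqrt p$. The distance $D(i,l)$ is within $e_i+e_l$ of
$$|R|^{-1}\sum_{j\in R}|A(Z_i,Z_j)-A(Z_l,Z_j)|.$$
This expression vanishes if $Z_i=Z_l$. Otherwise, keeping only the terms with $Z_j\in\{Z_i,Z_l\}$ and using (a), it is at least $\frac\pi2s(Z_i,Z_l)$.

At each pass of step 1, $|U|\ge\pi n/16\ge Kg$, so $U$ contains $g$ points with a common label. Taking $l$ to be the one with least $e_l$ gives a candidate whose mean distance to $l$ is at most $C\sqrt p$. The selected group does at least as well. By the triangle inequality for $D$, its mean pairwise distance is at most $C\sqrt p$. Therefore
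$$\sum_{w,w'}f_G(w)f_G(w')s(w,w')\le C\sqrt p.$$
Since $f_G(v_G)\ge1/K$, claim 1 follows.

When step 1 stops, at least $\pi|H|/4$ points with label $z$ belong to groups. So some group has $f_G(z)\ge\pi/4$, and claim 1 gives claim 2.

By (2), $|A(Z_i,Z_l)-A(v_G,v_{G'})|\le s(Z_i,v_G)+s(Z_l,v_{G'})$. Averaging this and using claim 1 and (b) proves claim 3.

By convexity and (c), the sum in (7) has squared norm at most $\sum_wf_G(w)s(w,v_G)+C\sqrt p$. Finally, (d) gives $\|\boldsymbol\delta_G\|\le C(\sqrt n+\sqrt p)/\sqrt g$. ∎

Put $\rho=\sqrt p+n^{1/(2q-1)}$. The main step is to show that a group close to the true label rarely loses to a distant one.

**Proposition 2.** *There are constants $t_0,C$ such that the following holds for $t\ge t_0$ and $i\in J$. With probability at most $C/(nt)$, the event $\Omega$ occurs and there are groups $G,G'$ such that*
$$s(Z_i,v_G)\le C_1\sqrt p,\qquad s(v_G,v_{G'})\ge t\rho,\qquad G'\text{ beats }G\text{ for }i.$$

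*Proof.* Constants in this proof do not depend on $t$. Condition on all labels and write $z=Z_i$. By a union bound over boundedly many choices, we may fix the positions of $G,G'$ in the list of groups, and labels $u,v$ with
$$s(z,u)\le C_1\sqrt p,\qquad s:=s(u,v)\ge t\rho.$$
We work on $\Omega'=\Omega\cap\{v_G=u,\ v_{G'}=v\}$. Put $\boldsymbol\theta=\mathbf X(u)-\mathbf X(v)$ and $\hat{\boldsymbol\theta}=\mathbf c_G-\mathbf c_{G'}$. The vector $\mathbf N_i$ is independent of $\mathbf X$ and the noise in $H\cup R$, which together determine $\Omega'$, the groups and the blocks.

**The case $n\le p$.** By (b), (2) and lemma 3, $\langle\mathbf X(z),\mathbf c_G\rangle$ is within $C\sqrt p$ of $A(z,u)$, and likewise for $G'$ and $v$. So the score of $G$ minus that of $G'$ is at least
$$s(z,v)-s(z,u)-C\sqrt p+2\langle\hat{\boldsymbol\theta},\mathbf N_i\rangle\ \ge\ s/2+2\langle\hat{\boldsymbol\theta},\mathbf N_i\rangle$$
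for large $t$. By (7), (c) and lemma 3, $\|\hat{\boldsymbol\theta}\|^2\le C(s+p/n)$. By (5), the probability that $G$ loses is at most
$$C\frac{(s+p/n)^q}{s^{2q}}\le C\big(t^{-q}p^{-q/2}+t^{-2q}n^{-q}\big)\le\frac C{nt},$$
because $q\ge2$ and $n\le p$.

For the rest of the proof, assume $n>p$.

**The blocks lie in deterministic windows.** By (7), (c) and lemma 3, for large $t$,
$$\|\boldsymbol\theta\|^2\le2s,\qquad \|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2+\|\mathbf X(z)-\mathbf c_G\|^2\le C\sqrt p\le Cs/t. \tag{8}$$
Let $F(k)=\mathbb E\|\boldsymbol\theta\|^2_{[1,k]}$. This function is non-decreasing, has $F(p)=s$, and has increments at most $4B^2\le Cs/t$. By (c) and (8), $\max_k|\hat F(k)-F(k)|\le Cs/\sqrt t$. In particular the increments of $\hat F$ are at most $Cs/\sqrt t$. Hence $\hat F(\tau_\ell)$ and $F(\tau_\ell)$ are both within $Cs/\sqrt t$ of $\ell s/L$. For large $t$ it follows that
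$$\|\hat{\boldsymbol\theta}\|_{I_\ell}^2\ge\frac s{2L},\qquad I_\ell\subseteq W_\ell:=\Big\{k\in[p]:\frac{(\ell-2)s}L<F(k)\le\frac{(\ell+1)s}L\Big\}.$$
The windows $W_\ell$ are deterministic intervals. If $\ell'\ge\ell+4$, then $F$ increases by more than $s/L$ between $W_\ell$ and $W_{\ell'}$. These two windows are therefore at distance at least $s/(4B^2L)$.

**A lost vote requires many bad windows.** For any block $I$,
$$\|\mathbf Y_i-\mathbf c_{G'}\|_I^2-\|\mathbf Y_i-\mathbf c_G\|_I^2=\|\hat{\boldsymbol\theta}\|_I^2+2\langle\hat{\boldsymbol\theta},\mathbf X(z)-\mathbf c_G\rangle_I+2\langle\hat{\boldsymbol\theta},\mathbf N_i\rangle_I .$$
By (8), the middle term has size at most $Cs/\sqrt t$. So, for large $t$, block $\ell$ votes for $G$ whenever
$$|\langle\hat{\boldsymbol\theta},\mathbf N_i\rangle_{I_\ell}|\le s/(8L). \tag{9}$$
Since $n>p$, lemma 3 gives $\|\boldsymbol\delta_G-\boldsymbol\delta_{G'}\|\le C$. By (5), outside an event of probability $Cs^{-2q}$,
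$$\max_\ell|\langle\boldsymbol\delta_G-\boldsymbol\delta_{G'},\mathbf N_i\rangle_{I_\ell}|\le s/(16L). \tag{10}$$

To treat the rest of $\hat{\boldsymbol\theta}$, define
$$\boldsymbol\xi^{w,w'}=\min\Big\{1,\sqrt{s/s(w,w')}\Big\}\big(\mathbf X(w)-\mathbf X(w')\big),$$
with $s/0=\infty$. For $t\ge C_1$, lemma 3 gives $f_G(w)\le\min\{1,s/s(w,u)\}\le\min\{1,\sqrt{s/s(w,u)}\}$, and similarly for $G'$. By (7), the vector $\hat{\boldsymbol\theta}-\boldsymbol\delta_G+\boldsymbol\delta_{G'}$ is thus a linear combination, with coefficients in $[-1,1]$, of the list
$$\boldsymbol\xi^{u,v},\qquad \boldsymbol\xi^{w,u}\ \ (w\ne u),\qquad \boldsymbol\xi^{w,v}\ \ (w\ne v).$$
This list has at most $2K$ members. Each member $\boldsymbol\xi$ is centred by A2, has $\varphi$-mixing coordinates by A3, and satisfies
$$\sum_k\mathbb E\xi_k^2\le s,\qquad \max_k\mathbb E\xi_k^2\le4B^2. \tag{11}$$

Call $\ell$ *bad for $\boldsymbol\xi$* if $|\langle\boldsymbol\xi,\mathbf N_i\rangle_I|>s/(32KL)$ for some interval $I\subseteq W_\ell$. Suppose (10) holds and each member of the list has fewer than $4\kappa$ bad indices. Then (9) fails for fewer than $8K\kappa<L/2$ blocks, and $G$ wins. So if (10) holds and $G$ loses, some member has $\kappa$ bad indices that are congruent modulo 4.

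**Many bad windows are unlikely.** Fix $\boldsymbol\xi$ and $\kappa$ distinct indices congruent modulo 4. There are boundedly many choices. The event that all these indices are bad depends only on $\mathbf X$ and $\mathbf N_i$. We bound its probability without restricting to $\Omega'$, by conditioning on $\mathbf N_i$. This leaves the law of $\mathbf X$ unchanged.

Let $V^2=\sum_kN_{ik}^2\,\mathbb E\xi_k^2$. By (I2) with $a=2$, any one index is bad with conditional probability at most $CV^2/s^2$. Since $\varphi^{1/2}$ is non-increasing and summable, $\varphi(k)\le Ck^{-2}$. The chosen windows are at distance at least $cs$ from one another. Applying A3 to them in order, the conditional probability that all are bad is at most
$$\min\Big\{1,\frac{C(V^2+1)}{s^2}\Big\}^\kappa\le C\min\{1,V/s\}^{2\kappa}+Cs^{-2\kappa}.$$

Now $V=\|\sum_kE_{ik}\mathbf w_k\|$, where the $\mathbf w_k$ are the columns of $\operatorname{diag}\big((\mathbb E\xi_k^2)^{1/2}\big)\mathbf S(z)$. By (11) and A5, $\sum_k\|\mathbf w_k\|^2\le B^2s$ and $\max_k\|\mathbf w_k\|\le2B^2$. Hence $\sum_k\|\mathbf w_k\|^{2q}\le Cs$. Lemma 2, applied to $E_{ik}\mathbf w_k/s$ with $a=2\kappa$ and $b=2q$, gives
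$$\mathbb E\min\{1,V/s\}^{2\kappa}\le C\big(s^{1-2q}+s^{-\kappa}\big)\le Cs^{1-2q}.$$
Adding the probability that (10) fails, the total is at most $Cs^{1-2q}\le Ct^{1-2q}/n\le C/(nt)$. ∎

*Proof of theorem 1.* Take $t\ge\max\{t_0,C_1\}$ to be a large constant. By proposition 2 and a union bound, with probability at least $1-\epsilon$, the event $\Omega$ holds for all three namings and the event in proposition 2 occurs for no $i$. We work on this event.

Fix $i$, and use lemma 3 to choose a group $G$ with $s(Z_i,v_G)\le C_1\sqrt p$. Any $G'$ that beats $G$ has $s(v_G,v_{G'})<t\rho$, so $\hat s(G,G')\le2t\rho$. Thus $G$ has radius at most $2t\rho$, and so does $G(i)$. If $G(i)\ne G$, one of the two beats the other, which gives $\hat s(G,G(i))\le2t\rho$. In either case $s(Z_i,v_{G(i)})\le C\rho$. This distance is also at most $4B^2p$.

Every pair of folds occurs as $\{R,H\}$ in some naming. So (b) covers all pairs of observations, and the proof of claim 3 of lemma 3 applies to groups from different folds. With (2), this gives
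$$|\hat A(G(i),G(j))-A(Z_i,Z_j)|\le C\sqrt p+s(Z_i,v_{G(i)})+s(Z_j,v_{G(j)})\le Cp\,\psi_{n,p}.$$
This bounds the affinity error, and lemma 1 bounds the merge distortion.

For sub-Gaussian noise, take $\rho=\sqrt p+\log n$. The case $n\le p$ and the derivation of (9) used only $s\ge t\sqrt p$. For $n>p$ we have $\|\hat{\boldsymbol\theta}\|^2\le Cs$ by (8). The sub-Gaussian tail bound then shows that (9) fails for some $\ell$ with probability at most $2Le^{-cs}\le C/(nt)$, for large $t$. So proposition 2 holds with this $\rho$, and the rest is unchanged. ∎

### A.3 Proof of Theorem 2

Take a root with $\mathbf X=0$ and two leaves $u,v$, each sampled with probability $1/2$. In both constructions below the coordinates of $\mathbf X$ are independent, and A1–A3 hold.

**The first term.** Let $\mathbf S=0$, and let the coordinates of $\mathbf X(u),\mathbf X(v)$ be i.i.d. $N(0,h)$, with $h=1$ or $h=1+p^{-1/2}$. The Kullback–Leibler divergence of the second law of $\mathbf X$ from the first is
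$$p\{p^{-1/2}-\log(1+p^{-1/2})\}\le1/2.$$
By Pinsker's inequality, the two laws of the data given $Z_1=Z_2$ are within $1/2$ in total variation. On that event, which has probability $1/2$, $\alpha(Z_1,Z_2)=h$. So in one of the two models, $\operatorname{err}(\tilde\alpha)\ge1/(2\sqrt p)$ with probability at least $\frac12\cdot\frac14$.

**The second term.** Let $p_0=\min\{p,\lfloor n^{1/(2q-1)}\rfloor\}$. Let the first $p_0$ coordinates of $\mathbf X(u),\mathbf X(v)$ be independent random signs, and the others zero. Then
$$\alpha(Z_i,Z_l)=(p_0/p)\,\mathbf 1\{Z_i=Z_l\}. \tag{12}$$
Put $E_{ik}=(\gamma_{ik}+b_{ik}T_{ik})/\sigma$, where the following variables are independent:

- $\gamma_{ik}$ is standard normal;
- $b_{ik}$ is Bernoulli with mean $1/(np_0)$;
- $T_{ik}$ is symmetric, with $T_{ik}^2/p_0\sim\chi^2_{p_0}$.

Unit variance requires $\sigma^2=1+p_0/n\le2$. Also
$$\mathbb E|b_{ik}T_{ik}|^{2q}\le C_q\,p_0^{2q-1}/n\le C_q,$$
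so A4 holds. Let $\mathbf S(u)=\mathbf S(v)=\sigma(\mathbf O\oplus0)$, where $\mathbf O$ is a $p_0\times p_0$ orthogonal matrix. Each choice of $\mathbf O$ gives a model in $\mathcal M$. It therefore suffices to bound the error probability when $\mathbf O$ is drawn from Haar measure.

With probability $(1-1/(np_0))^{np_0-1}\ge e^{-1}$, exactly one $b_{ik}$ with $i\le n$ and $k\le p_0$ is nonzero. Condition on this event and on the position $(i,k)$, and restrict all vectors to their first $p_0$ coordinates. The other coordinates of the data are zero.

The vectors $\mathbf O\boldsymbol\gamma_l$, $l\in[n]$, are i.i.d. standard normal and independent of $(\mathbf O,T_{ik})$. The $k$th column of $\mathbf O$ is uniform on the sphere, so its product with $T_{ik}$ is $N(0,p_0\mathbf I)$. The noise vectors are therefore independent, and $\mathbf N_i\sim N(0,(1+p_0)\mathbf I)$.

Reveal $i$, $\mathbf X$ and all labels except $Z_i$. Only $\mathbf Y_i$ carries information about $Z_i$. Since $\|\mathbf X(u)-\mathbf X(v)\|\le2\sqrt{p_0}$, every guess of $Z_i$ is wrong with probability at least
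$$\Phi\Big(-\frac{\|\mathbf X(u)-\mathbf X(v)\|}{2\sqrt{1+p_0}}\Big)\ge\Phi(-1),$$
where $\Phi$ is the standard normal distribution function. By (12), thresholding $\tilde\alpha(i,l)$ for any $l\ne i$ recovers $Z_i$ whenever $\operatorname{err}(\tilde\alpha)<p_0/(2p)$. Hence
$$\mathbb P\big(\operatorname{err}(\tilde\alpha)\ge p_0/(2p)\big)\ge\Phi(-1)/e>1/20.$$

Finally, $\max\{1/(2\sqrt p),\,p_0/(2p)\}\ge\psi_{n,p}/8$. ∎

### A.4 Supporting material and proof for Theorem 3

Put
$$\Lambda=\max_{i\in[n],\,v\in\mathcal Z}|\langle\mathbf X(v),\mathbf N_i\rangle|,\qquad \Gamma=\max_i\|\mathbf N_i\|,\qquad Q=\max_{i\ne j}|\langle\mathbf N_i,\mathbf N_j\rangle|.$$
Both choices of $\beta$ satisfy $p\beta\ge c\{\sqrt{p\log n}+(np)^{1/(2q)}\}$. By A4, $\max_{v\in\mathcal Z}\|\mathbf X(v)\|\in O_{\mathbb P}(\sqrt p)$.

**Lemma 4.** *With $\beta$ as in theorem 3,*
$$\Lambda\in O_{\mathbb P}(p\beta),\qquad \Gamma\in O_{\mathbb P}\big(\sqrt p+(np)^{1/(2q)}\big),\qquad Q\in O_{\mathbb P}\big(\sqrt{p\log n}+(n^2p)^{1/(2q)}\big).$$

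*Proof.* Condition on the labels. By (5) and a union bound, $\Lambda\in O_{\mathbb P}(n^{1/(2q)}\sqrt p)$.

Under A7, each coordinate of $\mathbf S(u)^\top\mathbf X(v)$ has bounded $2q$th moment. For diagonal matrices this is immediate. For centred $\mathbf X$ it follows from (I2), since the columns of $\mathbf S(u)$ have norm at most $B$. Thus $\|\mathbf S(u)^\top\mathbf X(v)\|_{2q}^{2q}\in O_{\mathbb P}(p)$. On the event that these quantities and the $\|\mathbf X(v)\|^2$ are all at most $Cp$, (I3) gives
$$\mathbb P(\Lambda>x\mid\mathbf X)\le Cn\{px^{-2q}+e^{-cx^2/p}\}.$$
This proves the bound on $\Lambda$ under A7.

Applying (I3) with $a=q$ to $\sum_k(E_{ik}^2-1)$ gives
$$\max_i\|\mathbf E_i\|^2\le p+O_{\mathbb P}\big(\sqrt{p\log n}+(np)^{1/q}\big).$$
The bound on $\Gamma$ follows, since $\sqrt{p\log n}\le p+qn^{1/q}$.

For $i\ne j$, write $\langle\mathbf N_i,\mathbf N_j\rangle=\langle\mathbf E_i,\mathbf S(Z_i)^\top\mathbf N_j\rangle$. By (5), $\mathbb E\|\mathbf S(Z_i)^\top\mathbf N_j\|_{2q}^{2q}\le Cp$. For a fixed $\Gamma_0$, apply (I3) conditionally on $\mathbf N_j$, on the event $\|\mathbf N_j\|\le\Gamma_0$, and sum over pairs:
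$$\mathbb P(Q>x,\ \Gamma\le\Gamma_0)\le Cn^2\{px^{-2q}+e^{-cx^2/\Gamma_0^2}\}.$$
Take $\Gamma_0=C\{\sqrt p+(np)^{1/(2q)}\}$ and use $\sqrt{\log n}\le Cn^{1/(2q)}$. ∎

*Proof of theorem 3.* By (6), $p\operatorname{err}(\hat\alpha_{\rm data})\le O_{\mathbb P}(\sqrt p)+2\Lambda+Q$. Lemma 4 gives (3).

**The signal is almost preserved by PCA.** Write the data matrix as $\mathbf Y=\mathbf M+\mathbf N$, where $\mathbf M$ has rows $\mathbf X(Z_i)$. Any null vector $(a_v)$ of the matrix $\alpha$ satisfies $\sum_va_v\mathbf X(v)=0$ almost surely, so $\operatorname{rank}\mathbf M\le r$.

With probability tending to one, each label occurs at least $\pi n/2$ times. By (6) and A6, also with probability tending to one, the Gram matrix of the centres has $r$th eigenvalue at least $\lambda p/2$. On these events the $r$th singular value satisfies $\sigma_r(\mathbf M)^2\ge\pi\lambda np/4$. By (5) and Weyl's inequality, with probability tending to one,
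$$\sigma:=\sigma_r(\mathbf Y)\ge c\sqrt{np},\qquad \sigma_{r+1}(\mathbf Y)\le\|\mathbf N\|_{\rm op}.$$
With $\mathbf P=\mathbf V\mathbf V^\top$, it follows that $\|\mathbf M(\mathbf I-\mathbf P)\|_{\rm op}\le2\|\mathbf N\|_{\rm op}$. Each centre occupies at least $\pi n/2$ rows of $\mathbf M$, so
$$\max_{v\in\mathcal Z}\|(\mathbf I-\mathbf P)\mathbf X(v)\|^2\le\frac{8\|\mathbf N\|_{\rm op}^2}{\pi n}\in O_{\mathbb P}(1+p/n). \tag{13}$$

**The projected noise is uniformly small.** Let $T_i=\sum_{l\ne i}\langle\mathbf N_l,\mathbf N_i\rangle^2$. Given $\mathbf N_i$ and the labels, its terms are independent. They have mean at most $B^2\|\mathbf N_i\|^2$ and, by (5), variance at most $C\|\mathbf N_i\|^4$. Chebyshev's inequality gives
$$\mathbb P\big(T_i>(B^2+x)n\|\mathbf N_i\|^2\big)\le C/(nx^2).$$
Hence $\max_iT_i\le O_{\mathbb P}(1)\,n\Gamma^2$.

Let $\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be the rank-$r$ truncated singular value decomposition of $\mathbf Y$. Then
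$$\mathbf V^\top\mathbf N_i=\boldsymbol\Sigma^{-1}\mathbf U^\top(\mathbf M\mathbf N_i+\mathbf N\mathbf N_i),$$
and the $i$th row of $\mathbf U$ is $\boldsymbol\Sigma^{-1}\mathbf V^\top\mathbf Y_i$. Separate the $i$th entry of $\mathbf N\mathbf N_i$, which equals $\|\mathbf N_i\|^2\le\|\mathbf N\|_{\rm op}^2$. With $y=\max_i\|\mathbf V^\top\mathbf N_i\|$, we obtain
$$y\le\frac{\sqrt n\,\Lambda+\max_i\sqrt{T_i}}{\sigma}+\frac{\|\mathbf N\|_{\rm op}^2}{\sigma^2}\Big(\max_{v\in\mathcal Z}\|\mathbf X(v)\|+y\Big).$$
The factor $\|\mathbf N\|_{\rm op}^2/\sigma^2$ is in $O_{\mathbb P}(1/n+1/p)$, so the last $y$ can be absorbed on the left. Lemma 4 now gives
$$\frac y{\sqrt p}\le O_{\mathbb P}(1)\Big(\frac{\Lambda+\Gamma}p+\frac1n+\frac1p\Big)\in O_{\mathbb P}\Big(\beta+\frac1n\Big). \tag{14}$$

Expanding $\langle\mathbf P\mathbf Y_i,\mathbf P\mathbf Y_j\rangle$ and using (6),
$$p\operatorname{err}(\hat\alpha_{\rm pca})\le O_{\mathbb P}(\sqrt p)+\max_{v\in\mathcal Z}\|(\mathbf I-\mathbf P)\mathbf X(v)\|^2+2y\max_{v\in\mathcal Z}\|\mathbf X(v)\|+y^2 .$$
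Since $\beta\le1$, (13) and (14) prove (4). The bounds on merge distortion follow from lemma 1. ∎

### A.5 Proof of Proposition 1

Take a single vertex whose vector $\mathbf X$ consists of independent random signs, so that $\alpha=1$. Let $\mathbf S=\mathbf I$, $\eta=1/(n\sqrt p)$ and $T=\eta^{-1/(2q)}$. Let $E_{ik}$ be symmetric, with magnitude $T/\sigma$ with probability $\eta$ and $1/\sigma$ otherwise. Here $\sigma^2=1-\eta+\eta T^2\in[1,2]$. Then $\mathbb EE_{ik}^2=1$ and $\mathbb E|E_{ik}|^{2q}\le2$.

A given coordinate has two large entries with probability at least $\binom n2\eta^2(1-\eta)^{n-2}\ge1/(4ep)$. So some coordinate does with probability at least $1-e^{-1/(4e)}>0.08$. Condition on all the magnitudes, and choose observations $i\ne j$ that share such a coordinate. Then
$$p\{\hat\alpha_{\rm data}(i,j)-1\}=\langle\mathbf E_i,\mathbf E_j\rangle+\langle\mathbf X,\mathbf E_i+\mathbf E_j\rangle .$$
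The first term is a sum of independent symmetric variables, one of which has magnitude $T^2/\sigma^2$. It is therefore at least $T^2/2$ with probability at least $1/4$. Given the noise, the second term is nonnegative with probability at least $1/2$.

Thus, with probability at least $1/100$, the largest estimated affinity is at least $1+T^2/(2p)$. The first merge occurs at the largest affinity, whereas all true merge heights equal one. Since $T^2=(n^2p)^{1/(2q)}$, the result follows. ∎
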